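\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\begin{document}

\title{A Short Proof of the Fixing Rule for Projections in ADMM-based LP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Programming Decoding with the Alternating Direction Method of Multipliers repeatedly projects a point onto a face of the parity polytope that is defined by a forbidden-set inequality. Gensheimer, Dietz, Kraft, Ruzika, and Wehn proved that certain components of this projection can be read off from the projection onto the hyperplane of the inequality.

We give a short proof of their theorem. It rounds one component of the nearest point and projects the result back onto the hyperplane. Apart from a known reflection of the coordinates, the only tool is the Pythagorean theorem. No optimality conditions, case distinctions, or step lengths are needed.
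\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecoding} by \emph{Linear Programming} (LP) replaces each parity check of a binary code by the convex hull of its solutions, the parity polytope~\cite{Feldman}. If the resulting program is solved with the \emph{Alternating Direction Method of Multipliers} (ADMM), most of the work goes into Euclidean projections onto these polytopes~\cite{Barman}.

Gensheimer et al.~\cite{Gensheimer} compute such projections without sorting. They project onto the hyperplane of a violated forbidden-set inequality, fix some components to $0$ or $1$, and repeat with the remaining ones. Their main theorem~\cite[Theorem~4]{Gensheimer}, which we call the \emph{fixing rule}, says that the fixed values are correct. Its proof constructs a better point in each of two situations and verifies its feasibility in four cases.

In this paper, we prove the fixing rule in full generality with one chain of two inequalities, both of which are instances of the Pythagorean theorem. The contribution is this proof. The rule itself is known, as is the reflection with which the proof begins.

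Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:polytope} sets up the notation. Section~\ref{sec:idea} illustrates the argument, and Section~\ref{sec:fixing} contains the complete proof. In Section~\ref{sec:algorithm}, we deduce that repeated fixing yields the projection onto the face. Section~\ref{sec:comparison} compares our proof with other routes to the rule, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

ADMM-based LP decoding goes back to Barman et al.~\cite{Barman}. In~\cite{Siegel}, Zhang and Siegel reduce the projection onto the parity polytope to a projection onto the unit hypercube or onto a single face. Zhang et al.~\cite{Heusdens} and Wasson and Draper~\cite{Wasson} reflect coordinates in order to arrive at the probability simplex. We use the reflection of~\cite[Definition~1]{Wasson}.

After this reflection, the loop of~\cite{Gensheimer} becomes the simplex projection algorithm of Michelot~\cite{Michelot} from 1986. The fixing rule for the simplex is therefore at least that old. A faster variant of the algorithm is given by Condat in~\cite{Condat}. Projections onto the simplex are usually analyzed through a threshold formula. Wang and Carreira-Perpi\~n\'an~\cite{Wang} derive it from the Karush--Kuhn--Tucker (KKT) conditions, and Chen and Ye~\cite{Chen} from Moreau's identity. Hazan~\cite[Lemma~14]{Hazan} obtains the threshold by continuity and checks optimality by exchanges between two components.

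Two ideas in our argument have predecessors. Comparing the nearest point with one explicit competitor is the strategy of~\cite{Gensheimer}, and our competitor lies on the ray used there. Zeroing components and projecting onto an affine subspace are the operations of Michelot's algorithm. We apply them once, to the unknown optimum instead of the input.

\section{Faces of the Parity Polytope}\label{sec:polytope}

We write $\Pi_A(q)$ for the point of a nonempty closed convex set $A\subseteq\mathbb{R}^d$ that is nearest to $q$, and $\one$ for the all-ones vector. Given $V\subseteq\{1,\dots,d\}$, let $\theta_j=1$ for $j\in V$ and $\theta_j=-1$ otherwise. The \emph{forbidden-set inequality} of $V$ is $\theta^\top w\le |V|-1$. Its hyperplane and its face are
\begin{equation}\label{eq:face}
\begin{aligned}
U&:=\{w\in\mathbb{R}^d:\theta^\top w=|V|-1\},\\
F&:=U\cap[0,1]^d.
\end{aligned}
\end{equation}
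Since $q-\Pi_U(q)$ is orthogonal to $U$, the Pythagorean theorem gives
\begin{equation}\label{eq:pyth}
\norm{w-q}^2=\norm{w-\Pi_U(q)}^2+\norm{\Pi_U(q)-q}^2
\end{equation}
for all $w\in U$ and $q\in\mathbb{R}^d$.

The following background explains the role of $F$ in decoding and is not used in our proofs. The parity polytope $\mathcal{P}_d$ is the convex hull of the even-weight vectors in $\{0,1\}^d$. If $\Pi_{[0,1]^d}(x)$ satisfies all forbidden-set inequalities with $|V|$ odd, it equals $\Pi_{\mathcal{P}_d}(x)$. If it violates one of them, then $\Pi_{\mathcal{P}_d}(x)=\Pi_F(x)$ for the corresponding face~\cite{Siegel}.

\section{Geometrical Idea}\label{sec:idea}

A forbidden-set inequality cuts a corner off the hypercube. The orthogonal projection onto $U$ maps this whole corner into $F$, and it never increases the distance to a point of $U$. To improve a point of $F$, we may therefore leave the hyperplane and move a single component into the corner.

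Consider the example of~\cite{Gensheimer}, where $U$ is the plane $w_1+w_2+w_3=2$ and
\[
x=(\tfrac12,1,\tfrac{11}{4})^\top,\qquad
v=\Pi_U(x)=(-\tfrac14,\tfrac14,2)^\top.
\]
Take the point $w=(\frac34,1,\frac14)^\top\in F$. Rounding its third component up to $1$ and then projecting onto $U$ leads to
\[
r=(\tfrac34,1,1)^\top,\qquad
y=\Pi_U(r)=(\tfrac12,\tfrac34,\tfrac34)^\top\in F.
\]
The squared distances of $w$, $r$, and $y$ to $v$ are $\frac{74}{16}$, $\frac{41}{16}$, and $\frac{38}{16}$. The same two moves improve every point of $F$ whose third component is below $1$. Hence the nearest point has third component $1$.

The example also shows why $v_1<0$ does not fix the first component. The nearest point is $(\frac14,\frac34,1)^\top$. Rounding its first component down to $0$ moves it away from the corner, and projecting back gives $(\frac1{12},\frac56,\frac{13}{12})^\top$, which is outside the hypercube.

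\section{Fixing Components}\label{sec:fixing}

The next theorem contains~\cite[Theorem~4]{Gensheimer}, which assumes $d\ge2$ and strict inequalities for $v_i$.

\begin{theorem}\label{thm:fix}
Let $d\ge1$, let $V\subseteq\{1,\dots,d\}$ have even or odd size, and let $U$ and $F$ be as in~\eqref{eq:face}. For $x\in\mathbb{R}^d$, put $v=\Pi_U(x)$ and $z=\Pi_F(x)$. Then, for every index $i$:
\begin{enumerate}
\item $\theta_i=1$ and $v_i\ge1$ imply $z_i=1$.
\item $\theta_i=-1$ and $v_i\le0$ imply $z_i=0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{a) Reflecting:}
Replace $w_j$ by $1-w_j$ for all $j\in V$. This isometry preserves the hypercube, and the components of the image of $w$ sum to $|V|-\theta^\top w$. Keeping the names $x,v,z,U,F$ for the images, we have
\begin{equation}\label{eq:simplex}
U=\{w:\one^\top w=1\},\qquad F=\{w\in U:w\ge0\},
\end{equation}
and both claims say that $v_i\le0$ implies $z_i=0$.

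\emph{b) Rounding and projecting back:}
Let $r$ be $z$ with its $i$-th component set to $0$. Then $y:=\Pi_U(r)=r+\frac{z_i}{d}\one$ is nonnegative, so $y\in F$. Consequently,
\begin{equation}\label{eq:chain}
\norm{z-v}\le\norm{y-v}\le\norm{r-v}.
\end{equation}
The first inequality follows from $\norm{z-x}\le\norm{y-x}$ by~\eqref{eq:pyth} with $q=x$. The second follows from~\eqref{eq:pyth} with $q=r$ and $w=v$.

Since $z$ and $r$ agree outside component $i$, \eqref{eq:chain} yields $|z_i-v_i|\le|v_i|$. For $v_i\le0\le z_i$, the left-hand side is $z_i+|v_i|$. Hence $z_i=0$.
\end{IEEEproof}

The companion result~\cite[Theorem~5]{Gensheimer} guarantees that there is a component to fix. It is immediate after the reflection.

\begin{theorem}\label{thm:exists}
In the setting of Theorem~\ref{thm:fix}, suppose that $v\notin[0,1]^d$. Then some index $i$ satisfies either $\theta_i=1$ and $v_i>1$, or $\theta_i=-1$ and $v_i<0$.
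\end{theorem}

\begin{IEEEproof}
In the coordinates of~\eqref{eq:simplex}, the claim is that $v$ has a negative component. This holds because a nonnegative vector with sum $1$ lies in $[0,1]^d$.
\end{IEEEproof}

\section{Projection Algorithm}\label{sec:algorithm}

In the coordinates of~\eqref{eq:simplex}, the loop of~\cite[Algorithm~1]{Gensheimer} takes the form of Michelot's algorithm. It starts with $I=\{1,\dots,d\}$ and repeats three steps:
\begin{enumerate}
\item Set $v_j=x_j+\frac{1}{|I|}\bigl(1-\sum_{l\in I}x_l\bigr)$ for all $j\in I$.
\item If these values are all nonnegative, return them, with zeros outside $I$.
\item Otherwise, remove every $j$ with $v_j<0$ from $I$.
\end{enumerate}
For completeness, we derive its correctness from Theorem~\ref{thm:fix}. The argument stays on the face $F$, so it needs neither the odd parity polytope nor the recursive cut search of~\cite[Section~VII]{Gensheimer}.

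\begin{theorem}\label{thm:loop}
Let $F$ be the simplex in~\eqref{eq:simplex} and let $x\in\mathbb{R}^d$. Then the loop returns $z=\Pi_F(x)$ after at most $d$ passes.
\end{theorem}

\begin{IEEEproof}
We show that $I$ stays nonempty and that $z$ vanishes outside $I$. This is true initially. Assume that it is true at the start of a pass. For vectors that vanish outside $I$, the components outside $I$ contribute a constant to the squared distance from $x$. Hence the restriction $z_I$ is the projection of $x_I$ onto the simplex in $\mathbb{R}^I$.

Step~1 computes the projection $v$ of $x_I$ onto the hyperplane of that simplex. If $v\ge0$, then $v$ belongs to the simplex, so $v=z_I$. Otherwise, Step~3 removes at least one index, and $z$ vanishes at every removed index by Theorem~\ref{thm:fix}. Some index remains because the components of $v$ sum to $1$. Thus Step~3 is executed at most $d-1$ times.
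\end{IEEEproof}

\section{Comparison of the Proofs}\label{sec:comparison}

\paragraph{The original proof}
The proof in~\cite{Gensheimer} stays inside $U$. For each of the two claims, it computes a direction, solves for the step that brings component $i$ to its bound, checks the other bounds separately for $\theta_j=1$ and $\theta_j=-1$, and expands the new squared distance. It also uses~\eqref{eq:pyth} with $q=x$, which is Lemma~3 there.

The reflection merges these cases, and the detour through $r\notin U$ removes the calculations. The point $y$ is feasible because it lies in $U$ and is a sum of two nonnegative vectors. The distances are compared between $z$ and $r$, which differ in only one component. The competitor in~\cite{Gensheimer} is $z+\frac{d}{d-1}(y-z)$, but there is no need to reach the bound.

\paragraph{The threshold formula}
The shortest route from the literature that we know also starts with the reflection. It then uses that
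\begin{equation}\label{eq:threshold}
z_j=\max(v_j-\tau,0)\quad\text{for all } j
\end{equation}
with some $\tau\in\mathbb{R}$. Summation gives $1\ge1-d\tau$, so $\tau\ge0$, and the rule follows. This last step is short, but~\eqref{eq:threshold} describes the entire optimum and has to be proven first. That takes the KKT theorem~\cite{Wang}, Moreau's identity~\cite{Chen}, or an existence argument for $\tau$ followed by a verification of optimality~\cite{Hazan}. Part~b) of our proof replaces both the derivation of~\eqref{eq:threshold} and the sign argument.

\paragraph{Exchanges}
The standard exchange between two components, as used in~\cite{Hazan}, can also be adapted to give an elementary proof of the rule. One then has to show that a receiving index $j$ with $z_j<v_j$ exists, choose a sufficiently small amount to move, and compare both components. In~\eqref{eq:chain}, nothing has to be found or chosen, since $r$ and $y$ are determined by $z$ and $i$.

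\section{Conclusion}\label{sec:conclusion}

We proved the fixing rule of Gensheimer et al.\ for every dimension and every forbidden set by rounding one component and projecting back onto the hyperplane. The rule holds because the corner cut off by a forbidden-set inequality projects into its face. Once this is observed, the Pythagorean theorem is all that is needed.

\begin{thebibliography}{11}

\bibitem{Feldman}
J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to decode binary linear codes,'' \emph{IEEE Transactions on Information Theory}, vol.~51, no.~3, pp. 954--972, 2005.

\bibitem{Barman}
S.~Barman, X.~Liu, S.~C. Draper, and B.~Recht, ``Decomposition methods for large scale LP decoding,'' \emph{IEEE Transactions on Information Theory}, vol.~59, no.~12, pp. 7870--7886, 2013.

\bibitem{Gensheimer}
F.~Gensheimer, T.~Dietz, K.~Kraft, S.~Ruzika, and N.~Wehn, ``A reduced-complexity projection algorithm for ADMM-based LP decoding,'' arXiv:1901.03240, 2019.

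\bibitem{Siegel}
X.~Zhang and P.~H. Siegel, ``Efficient iterative LP decoding of LDPC codes with alternating direction method of multipliers,'' in \emph{IEEE International Symposium on Information Theory}, 2013, pp. 1501--1505.

\bibitem{Heusdens}
G.~Zhang, R.~Heusdens, and W.~B. Kleijn, ``Large scale LP decoding with low complexity,'' \emph{IEEE Communications Letters}, vol.~17, no.~11, pp. 2152--2155, 2013.

\bibitem{Wasson}
M.~Wasson and S.~C. Draper, ``Hardware based projection onto the parity polytope and probability simplex,'' in \emph{49th Asilomar Conference on Signals, Systems and Computers}, 2015, pp. 1015--1020.

\bibitem{Michelot}
C.~Michelot, ``A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb{R}^n$,'' \emph{Journal of Optimization Theory and Applications}, vol.~50, no.~1, pp. 195--200, 1986.

\bibitem{Condat}
L.~Condat, ``Fast projection onto the simplex and the $\ell_1$ ball,'' \emph{Mathematical Programming}, vol.~158, pp. 575--585, 2016.

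\bibitem{Wang}
W.~Wang and M.~\'A. Carreira-Perpi\~n\'an, ``Projection onto the probability simplex: An efficient algorithm with a simple proof, and an application,'' arXiv:1309.1541, 2013.

\bibitem{Chen}
Y.~Chen and X.~Ye, ``Projection onto a simplex,'' arXiv:1101.6081, 2011.

\bibitem{Hazan}
E.~Hazan, ``Approximate convex optimization by online game playing,'' arXiv:cs/0610119, 2006.

\end{thebibliography}

\end{document}
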